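# What ICA-FX Extracts When the Class Signal Is Spread over Many Identically Distributed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

ICA-FX extracts $M$ features for classification by feeding the class label to $M$ outputs of an independent component analysis (ICA). Its known analysis concerns a solution that exists only when the class shifts at most $M$ sources. In this paper, we determine the global maxima of its population likelihood in the opposite case. We assume that the sources are i.i.d., regular, and non-Gaussian, that their number $N$ grows, and that the output densities are fitted freely. The class shift has fixed strength, and any $M$ sources carry a vanishing share of it. With several classes, we also assume distinct Fisher eigenvalues and at least as many features as Fisher directions.

In this limit, ICA-FX is a degraded form of linear discriminant analysis (LDA). A Fisher direction whose eigenvalue is below a threshold is lost. A direction above the threshold is returned with one irrelevant source added to it, in a proportion given by an explicit scalar problem. All other features are irrelevant sources. The limiting error exceeds that of LDA at every class separation, and it can be at chance level when LDA is almost perfect. For an evenly spread shift, ICA-FX needs order $N$ features to catch up with LDA.

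**Keywords:** Feature extraction, ICA, LDA, global optimum, phase transition.

## I. Introduction

A linear feature extractor should compress many attributes into a few while keeping what they say about the class. Fisher's LDA does this using only means and covariances. For non-Gaussian data, one would expect to do better by using the shapes of the distributions as well.

Kwak and Choi [1] proposed ICA-FX with this aim. It runs ICA with the class label as an extra input to $M$ of the outputs, and keeps the corresponding $M$ features. The method was later extended to several classes [2]. Other supervised forms of ICA include [3] and [4].

The theory in [1] follows Cardoso [5] and gives conditions under which the exactly separating solution is locally stable. That solution exists only if the class shifts at most $M$ sources. A generic class shift moves all the sources, and then no weights make the outputs independent. The likelihood must trade the independence of the outputs against the removal of class information from the discarded ones. To our knowledge, the outcome of this trade has not been studied.

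Related results address other situations. For Gaussian classes, projection pursuit can recover the LDA direction even without labels [6]. Mai and Liao [7] analyze linear classifiers in the same data model as ours, with a fixed number of informative sources. Thresholds for recovering a direction are familiar from spiked covariance matrices [8], where they are caused by sampling noise. The threshold found here is present with unlimited data.

In this paper, we solve the problem for many i.i.d. sources that share a class shift of fixed strength, under assumptions (A1) and (A2) below. We reduce the nonconvex optimization over all $N\times N$ matrices to one scalar problem per Fisher direction, and we identify all asymptotically optimal features. The threshold lies between $\kappa/\sqrt{1+\kappa}$ and $2\kappa$, where $\kappa$ is the nonlinear moment whose positivity gives stability in [1]. Thus the same non-Gaussianity that stabilizes the separating solution can make the optimum ignore the class.

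Section II recalls ICA-FX. Section III states the results, Section IV gives examples, and Section V concludes. The main proofs are in the appendices.

## II. Review of ICA-FX

The observed vector is modeled as
$$\boldsymbol x=A\boldsymbol s+B\boldsymbol c. \tag{1}$$
Here $A$ is a nonsingular $N\times N$ matrix. The sources $s_1,\dots,s_N$ are independent, have zero mean and unit variance, and are independent of the class. The class is coded by $\boldsymbol c\in\mathbb R^d$, which takes finitely many values and has zero mean and identity covariance. For two equally likely classes, $d=1$ and $c=\pm1$.

The outputs are $\boldsymbol u=W\boldsymbol x+V\boldsymbol c$, where the last $N-M$ rows of $V$ are zero. The first $M$ entries of $\boldsymbol f=W\boldsymbol x$ are the extracted features $\boldsymbol f_a$, and the remaining entries $\boldsymbol f_b$ are discarded. The learning rule ascends the log likelihood, whose expectation is, up to a constant,
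$$\log|\det W|+\sum_{i=1}^N E\log p_i(u_i). \tag{2}$$
Ideally $p_i$ is the density of $u_i$, which amounts to maximizing (2) over the $p_i$ as well. We study this version, and return to restricted density models in Corollary 2.

After a rotation of the code, we can write
$$\boldsymbol y\triangleq A^{-1}\boldsymbol x=\boldsymbol s+\sum_{j=1}^d\sqrt{r_j}\,c_j\,n_j \tag{3}$$
with orthonormal vectors $n_j$. The $r_j$ are the Fisher eigenvalues, and $\ell_j=n_j\cdot\boldsymbol y$ are the LDA features. From now on we absorb $A$ into $W$, so that $\boldsymbol f=W\boldsymbol y$, and denote the rows of $W$ by $w_i$.

Let $h$ denote differential entropy. For $i\le M$ we have $h(u_i)\ge h(u_i|\boldsymbol c)=h(w_i\cdot\boldsymbol s)$, with equality when $V$ cancels the class term. Maximizing (2) is therefore equivalent to minimizing
$$\Phi(W)=\sum_{i\le M}h(w_i\cdot\boldsymbol s)+\sum_{i>M}h(w_i\cdot\boldsymbol y)-\log|\det W|-h(\boldsymbol s). \tag{4}$$
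This is the Kullback–Leibler divergence between the law of $(u_1,\dots,u_N,\boldsymbol c)$ and the product of its $N+1$ marginals. It is unchanged when a row of $W$ is rescaled.

## III. The Global Optimum of ICA-FX

### A. Purpose

We want to describe the minimizers of (4) and to evaluate their information $I(\boldsymbol f_a;\boldsymbol c)$ and their Bayes error $P_E(\boldsymbol f_a)$. Throughout, $s$ is a single source and $h_0=h(s)$. The variables $Z,Z_j$ are standard normal and independent of everything else.

**(A1)** The sources have a common non-Gaussian density $p$ with finite Fisher information $J$. The function $\Delta(a)=E\log[p(s)/p(s+a)]$ satisfies $\Delta(a)\le Ca^2$ for all $a$, and $\Delta(a)/a^2\to J/2$ as $a\to0$.

**(A2)** The density $p$, the law of $\boldsymbol c$, and $r_1>\dots>r_d>0$ are fixed as $N\to\infty$. Moreover, $M\ge d$ and
$$q\triangleq\max_{|L|=M}\sum_{i\in L}\nu_i\to0,\qquad \nu_i\triangleq\sum_{j=1}^d n_{j,i}^2 .$$

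The conditions on $\Delta$ hold whenever $\log p$ has a bounded continuous second derivative. This covers the logistic density and the extended Infomax densities used in [1]. They also hold for the Laplace density, where $\Delta(a)=\sqrt2|a|+e^{-\sqrt2|a|}-1$. The condition $q\to0$ holds, for example, if $\max_i\nu_i=O(1/N)$ and $M=o(N)$.

We use the following classical facts [9], [10].

*Lemma 1:* Let $\xi,\xi'$ be independent, with finite variances and finite Fisher informations. Then:

- (Entropy power inequality, EPI) $e^{2h(\xi+\xi')}\ge e^{2h(\xi)}+e^{2h(\xi')}$, with equality only if both are Gaussian.
- (Stam) $1/J(\xi+\xi')\ge1/J(\xi)+1/J(\xi')$.
- (Cramér–Rao) $J(\xi)\operatorname{Var}\xi\ge1$, with equality only if $\xi$ is Gaussian.
- (de Bruijn) $\frac{d}{dt}h(\xi+\sqrt tZ)=\frac12J(\xi+\sqrt tZ)$.

For random vectors, de Bruijn's identity holds in each direction, and adding an independent vector cannot increase the Fisher information matrix.

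In particular, $\kappa\triangleq J-1>0$. This is the moment in Theorem 2 of [1], evaluated at the true activation function $-p'/p$.

### B. A scalar problem

Define
$$g(t)=h(s+\sqrt tZ)-h_0,\qquad F(x)=\int_1^x\frac{2J\,dv}{\big(\kappa+\sqrt{\kappa^2+4Jv}\big)^2},$$
and, for $r,t\ge0$,
$$\Psi_r(t)=g(t)-F\big(1+r+(1+r)^2t\big)+\log(1+r)+\frac{\kappa^2r}{2J(1+r)}. \tag{5}$$
The first term is the entropy paid for adding $\sqrt t$ times an LDA feature to one source. The other terms give the cost of the best response of the discarded outputs.

*Theorem 1:* Under (A1), $\Psi_r$ attains its minimum on $[0,\infty)$. There is a number $r_c$, depending only on $p$, with
$$\frac{\kappa}{\sqrt{1+\kappa}}\le r_c\le2\kappa, \tag{6}$$
such that $t=0$ is the only minimizer for $r<r_c$, and every minimizer is positive for $r>r_c$. A positive minimizer $t$ satisfies
$$\kappa\sqrt{(1+t)/J}\le r\le\kappa\big(1+\sqrt{1+Jt}\big), \tag{7}$$
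and it is not a minimizer for any other value of $r$.

*Proof:* Given in Appendix I. ■

### C. The extracted features

By the central limit theorem, the LDA features converge in law, jointly with $\boldsymbol c$, to the vector $\boldsymbol X$ with entries
$$X_j=Z_j+\sqrt{r_j}\,c_j .$$
Applying the Bayes rule for $\boldsymbol X$ to the LDA features therefore gives the limiting error $P_E(\boldsymbol X)$.

*Theorem 2:* Under (A1) and (A2),
$$\min_W\Phi(W)\to\Phi^*\triangleq\sum_{j=1}^d\min_{t\ge0}\Psi_{r_j}(t).$$
Consider any sequence of matrices with $\Phi(W)\to\Phi^*$. Every subsequence has a further subsequence along which the following hold, for some fixed minimizers $t_j$ of $\Psi_{r_j}$ and signs $\epsilon_j$.

(i) After the $M$ features are reordered and rescaled, there are distinct indices $k_1,\dots,k_M$ such that
$$\sum_{j\le d}E\big(f_j-\epsilon_js_{k_j}-\sqrt{t_j}\,\ell_j\big)^2+\sum_{d<i\le M}E\big(f_i-s_{k_i}\big)^2\to0. \tag{8}$$

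(ii) We have $P_E(\boldsymbol f_a)\to P_E(\boldsymbol Y)$ and $I(\boldsymbol f_a;\boldsymbol c)\to I(\boldsymbol Y;\boldsymbol c)$, where
$$Y_j=\epsilon_js_j+\sqrt{t_j}\,X_j,\qquad 1\le j\le d .$$

*Proof:* Given in Appendix III. ■

The scalar problems do not involve $M$. Each Fisher direction with $r_j<r_c$ is lost, and each one with $r_j>r_c$ is mixed with exactly one source. By (7), $t_j$ is of order $r_j^2$ for large $r_j$, so the contamination fades as the classes separate but never disappears.

### D. Properties of the optimum

*Corollary 1:* Under (A1) and (A2), any sequence with $\Phi(W)\to\Phi^*$ satisfies
$$\liminf P_E(\boldsymbol f_a)>P_E(\boldsymbol X),\qquad\limsup I(\boldsymbol f_a;\boldsymbol c)<I(\boldsymbol X;\boldsymbol c).$$

*Proof:* By Theorem 2, it suffices to compare $\boldsymbol Y$ with $\boldsymbol X$. Since $\boldsymbol c\to\boldsymbol X\to\boldsymbol Y$ is a Markov chain, the weak inequalities hold.

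Finiteness of $\Delta$ implies $p>0$ almost everywhere, so $(\boldsymbol X,\boldsymbol Y)$ has an almost everywhere positive density. Hence no nonconstant function of $\boldsymbol X$ is almost surely equal to a function of $\boldsymbol Y$. Equal errors would make the Bayes rule for $\boldsymbol X$, which is nonconstant and almost surely unique, such a function. Equal informations would do the same for the posterior of $\boldsymbol c$ given $\boldsymbol X$. ■

Below the threshold, the densities need not be fitted freely.

*Corollary 2:* Assume (A1), (A2), and $r_1<r_c$. Restrict the $p_i$ in (2) to any family that contains $p$ up to scale. If the likelihood is within $o(1)$ of its supremum, then $I(\boldsymbol f_a;\boldsymbol c)\to0$.

*Proof:* The negative of (2), minus $Nh_0$, is always at least $\Phi(W)$. Step 2 of Appendix III attains the value $\Phi^*+o(1)$ with all $p_i=p$. Hence $\Phi(W)\to\Phi^*$, and Theorem 2 applies with all $t_j=0$. ■

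This covers the extended Infomax likelihood of [1] when the sources follow either of its two model densities.

*Corollary 3:* Assume (A1), and fix the law of $\boldsymbol c$ and $r_1>\dots>r_d>0$. Suppose that $\max_i\nu_i\le C_0/N$ for a constant $C_0$. There are $0<\alpha_1<\alpha_2<1$ and $\delta>0$ such that, for large $N$, every minimizer of $\Phi$ satisfies
$$P_E(\boldsymbol f_a)\ge P_E(\boldsymbol X)+\delta\quad\text{if } d\le M\le\alpha_1N,$$
$$P_E(\boldsymbol f_a)\le P_E(\boldsymbol X)-\delta\quad\text{if } M\ge\alpha_2N.$$

*Proof:* If the first claim failed for every $\alpha_1$ and $\delta$, we would obtain a sequence with $q\le C_0M/N\to0$ that contradicts Corollary 1.

For the second claim, the divergence form of (4) gives
$$I(\boldsymbol x;\boldsymbol c|\boldsymbol f_a)\le I(\boldsymbol f_b;\boldsymbol f_a,\boldsymbol c)\le\Phi(W)\le\Phi(I)\le\sum_{i>M}E\Delta(y_i-s_i)\le CC_0r_1(1-M/N).$$
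By Pinsker's inequality, $P_E(\boldsymbol f_a)-P_E(\boldsymbol x)=O(\sqrt{1-M/N})$.

Next we use local asymptotic normality [11]. For shifts $a$ of bounded length with $\max_i|a_i|\to0$, the log likelihood ratio of $\boldsymbol s+a$ to $\boldsymbol s$ is
$$-\sum_ia_i\,p'(s_i)/p(s_i)-J|a|^2/2+o_P(1).$$
It follows that $P_E(\boldsymbol x)\to P_E(\boldsymbol X')$, where $X'_j=Z_j/\sqrt J+\sqrt{r_j}c_j$. In law, $\boldsymbol X$ is $\boldsymbol X'$ plus independent Gaussian noise, so the argument of Corollary 1 gives $P_E(\boldsymbol X')<P_E(\boldsymbol X)$. It remains to take $\alpha_2$ close to one. ■

## IV. Examples

Consider two equally likely classes under (A1) and (A2). The limiting error is $\Pr(Z>\sqrt r)$ for the single LDA feature and $\Pr(Z>\sqrt{Jr})$ for the full vector $\boldsymbol x$. Table I evaluates these formulas at values of $r$ below the lower bound in (6). The bimodal source is an equal mixture of two Gaussians of standard deviation $0.1$, with total variance one.

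**TABLE I.** Limiting errors below the threshold (rounded)

| Source | $J$ | Bounds on $r_c$ | $r$ | Full data | LDA | ICA-FX |
|---|---|---|---|---|---|---|
| Logistic | $\pi^2/9$ | 0.092 to 0.193 | 0.09 | 37.7% | 38.2% | 50% |
| Laplace | 2 | 0.707 to 2 | 0.7 | 11.8% | 20.1% | 50% |
| Bimodal | 100 | 9.9 to 198 | 9 | 0.00% | 0.13% | 50% |

As the two modes narrow, $J\to\infty$ and hence $r_c\to\infty$. The error of LDA can therefore be arbitrarily small while the optimal ICA-FX features remain at chance level.

On the sonar data in [1], accuracy changed little among small values of $M$, and this was read as evidence that the first feature holds all the available information. Theorem 2 shows that such an inference is not valid in general. In our setting the later features add nothing, although the first is worse than LDA. We make no claim that the sonar data follow our model.

## V. Conclusions

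We have determined the global optimum of the ICA-FX population likelihood for many i.i.d. sources under (A1) and (A2). It keeps the Fisher directions above a threshold, mixes each with one source, and fills the remaining features with sources. The resulting loss belongs to the objective, so more data or a better optimizer would not remove it.

Three cases remain open: sources with different densities, restricted density models above the threshold, and the exact error when $M$ is proportional to $N$. Our results also do not say which local optimum the learning rule reaches from a given start.

## Appendix

### I. Proof of Theorem 1

Differentiating (5) gives $2\Psi_r'(t)=2g'(t)-m^2/J$, where $m$ is the positive root of
$$tm^2+\frac{m^2+\kappa m}{1+r}=J. \tag{9}$$
This root is strictly increasing in $r$. By Lemma 1,
$$\frac1{1+t}\le2g'(t)\le\frac J{1+Jt}.$$
Substituting $m^2=J/(1+t)$ and $m^2=J^2/(1+Jt)$ into the left side of (9), we find
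$$\Psi_r'(t)>0\ \text{ if } r<\kappa\sqrt{(1+t)/J},\qquad \Psi_r'(t)<0\ \text{ if } r>\kappa\big(1+\sqrt{1+Jt}\big). \tag{10}$$
Thus $\Psi_r$ is eventually strictly increasing, so it has a minimizer, and (7) holds. A given $t>0$ is stationary for at most one $r$.

Let $r_c$ be the supremum of those $r$ for which $0$ is a minimizer. Then (10) gives (6). For $t>0$, the difference $\Psi_r(t)-\Psi_r(0)$ is strictly decreasing in $r$, so $0$ is the only minimizer when $r<r_c$. ■

For later use, note that $\Psi_0(0)=0$. At $r=0$, the lower bound $1/(1+t)-m^2/J$ on $2\Psi_0'$ is continuous and positive on $[0,\infty)$. Hence, for some $a_0>0$,
$$\Psi_0(t)\ge a_0\min(t,1). \tag{11}$$

### II. Lemmas for Theorem 2

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm.

A *linear form* is a linear combination of independent copies of $s$, independent standard normals, and the entries of $\boldsymbol c$. The squares of linear forms of bounded variance are uniformly integrable. To see this, split $s$ into a bounded centered part and a part of small variance, and use fourth moments for the former. By Stam's inequality, a unit-variance form that does not involve $\boldsymbol c$ has Fisher information at most $J$.

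Lemmas 2 and 3 adapt weak-signal expansions [12] and compactness arguments for the EPI [10]. Lemma 4 is related to the Zamir–Feder inequality [13] and to its mutual information form in [9].

*Lemma 2:* (a) If $\xi_n\to\xi$ in law, with bounded second moments and bounded Fisher informations, then $h(\xi_n)\to h(\xi)$.

(b) Let $\xi$ be a linear form independent of $s$, with variance $v$. Uniformly as $v\to0$, both $h(s+\xi)-h_0$ and $-E\log p(s+\xi)-h_0$ equal $(J/2+o(1))v$.

*Proof:* (a) Fisher information is lower semicontinuous under convergence in law, so its bound also holds for $\xi$. By de Bruijn's identity, adding $\sqrt\delta Z$ changes all the entropies by $O(\delta)$. For fixed $\delta$, the smoothed densities are uniformly bounded, converge pointwise, and have bounded second moments. Their entropies therefore converge.

(b) By (A1) and uniform integrability,
$$h(s+\xi)-h_0\le-E\log p(s+\xi)-h_0=E\Delta(\xi)=(J/2+o(1))v.$$
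For the reverse inequality, note that $h(s+\xi)-h_0=I(\xi;s+\xi)$. Fix $k$ and a smooth compactly supported function $\psi$. Put $\bar\xi=\xi1\{|\xi|\le k\sqrt v\}$ and $\bar\psi=\psi(s+\xi)-E\psi(s+\xi)$. Let $\bar\xi'$ be an independent copy of $\bar\xi$. The variational formula for divergence and Taylor's formula give
$$I(\xi;s+\xi)\ge E\bar\xi\bar\psi-\log Ee^{\bar\xi'\bar\psi}=E\bar\xi^2\Big(E\psi'(s)-\tfrac12\operatorname{Var}\psi(s)\Big)+o(v).$$
The ratio $E\bar\xi^2/v$ tends to one uniformly as $k\to\infty$. The expression in parentheses tends to $J/2$ as $\psi\to-p'/p$ in $L^2(p)$. ■

*Lemma 3:* Let $H(\theta)=h(\sqrt{1-\theta}\,s+\sqrt\theta Z)-h_0$.

(a) The function $H$ is increasing, Lipschitz, and strictly concave on $[0,1]$.

(b) For a unit vector $w$, we have $h(\sqrt{1-\theta}\,w\cdot\boldsymbol s+\sqrt\theta Z)-h_0\ge H(\theta)$. If the difference tends to zero along a sequence with $\theta\to\theta_0<1$, then $\|w\|_\infty\to1$.

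(c) There is $a_1>0$ such that $h(w\cdot\boldsymbol s)-h_0\ge a_1(1-\|w\|_\infty^2)$ for unit vectors of every dimension.

*Proof:* (a) Let $J_\theta$ be the Fisher information of $\sqrt{1-\theta}\,s+\sqrt\theta Z$. It exceeds one for $\theta<1$. From
$$H\big(t/(1+t)\big)=g(t)-\tfrac12\log(1+t) \tag{12}$$
we get $H'(\theta)=(J_\theta-1)/(2(1-\theta))$. For $\theta<\theta'<1$ and $\lambda=(1-\theta')/(1-\theta)$, Stam's inequality gives
$$J_{\theta'}\le(\lambda/J_\theta+1-\lambda)^{-1}<\lambda J_\theta+1-\lambda .$$
Hence $H'$ is positive, strictly decreasing, and at most $\kappa/2$. Continuity at the endpoints follows from Lemma 2(a).

(b) The inequality is the EPI applied to the i.i.d. variables $\sqrt{1-\theta}\,s_i+\sqrt\theta Z_i$. Suppose that $\|w\|_\infty$ stays away from one along a subsequence. Split the coordinates into two groups of squared weights $\lambda$ and $1-\lambda$, both bounded away from zero. The variable becomes $\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi'$, where $\xi,\xi'$ are independent, have unit variance, and have entropies at least $h_0+H(\theta)$.

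Pass to limits in law. Variances and entropies converge, and the limits give equality in the EPI. They are therefore standard normal, so $h_0+H(\theta_0)=h(Z)$. This contradicts the non-Gaussianity of $s$.

(c) Put $v=1-\|w\|_\infty^2$. For small $v$, Lemma 2(b) shows that the left side is $(\kappa/2+o(1))v$. For $v$ bounded away from zero, apply (b) with $\theta=0$. ■

*Lemma 4:* Let $\boldsymbol s$ have $k$ entries. Let $\boldsymbol z$ be an independent centered Gaussian vector whose covariance has eigenvalues $\gamma_j$. Then
$$h(\boldsymbol s+\boldsymbol z)\ge kh_0+\sum_jg(\gamma_j).$$

*Proof:* Let $\boldsymbol z_\tau$ be Gaussian with the same covariance eigenvectors and with eigenvalues $\max(\gamma_j,\tau)$. Its covariance dominates $\tau I$, so the Fisher information matrix of $\boldsymbol s+\boldsymbol z_\tau$ is at most $2g'(\tau)I$. Except at finitely many $\tau$, de Bruijn's identity gives
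$$\frac d{d\tau}h(\boldsymbol s+\boldsymbol z_\tau)\le\#\{j:\gamma_j<\tau\}\,g'(\tau)=\frac d{d\tau}\sum_jg(\max(\gamma_j,\tau)).$$
Thus $h(\boldsymbol s+\boldsymbol z_\tau)-kh_0-\sum_jg(\max(\gamma_j,\tau))$ is continuous and nonincreasing. It vanishes for large $\tau$, so it is nonnegative at $\tau=0$. ■

For the last lemma, let $n_1,\dots,n_d$ be orthonormal in $\mathbb R^n$. Put $\Sigma=I+\sum_jr_jn_jn_j^T$, and set $r_j=0$ for $j>d$. Define
$$G(Q,D)=\frac J2\Big(\|Q\|^2+\|D-I\|^2+\operatorname{tr}D(\Sigma-I)D^T\Big)+\operatorname{tr}(D-I),$$
$$\Psi(\Gamma)=\operatorname{tr}g(\Gamma)-\operatorname{tr}F(\Sigma+\Sigma\Gamma\Sigma)+\log\det\Sigma+\frac{\kappa^2}{2J}\operatorname{tr}(I-\Sigma^{-1}).$$

*Lemma 5:* Let $\eta$ be a $k\times n$ matrix, and let $\Gamma=\eta^T\eta$ have eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$.

(a) With $Q\in\mathbb R^{n\times k}$ and $D\in\mathbb R^{n\times n}$,
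$$\operatorname{tr}g(\Gamma)+\min_{Q,D}\big\{G(Q,D)-\log|\det(D-Q\eta)|\big\}=\Psi(\Gamma).$$

(b) We have $\Psi(\Gamma)\ge\sum_j\Psi_{r_j}(\gamma_j)\ge\Phi^*$.

(c) Suppose that $\Psi(\Gamma)\to\Phi^*$ along a sequence with $n\ge2d$. Then, along a subsequence, $\|\Gamma-\sum_{j\le d}t_jn_jn_j^T\|_1\to0$ for some minimizers $t_j$ of $\Psi_{r_j}$.

*Proof:* (a) With $D_0=(\kappa/J)\Sigma^{-1}$, completing the square gives
$$G=\frac J2\Big(\|Q\|^2+\|(D-D_0)\Sigma^{1/2}\|^2\Big)+n\Big(\frac J2-1\Big)-\frac{\kappa^2}{2J}\operatorname{tr}\Sigma^{-1}.$$
Put $\Lambda=D-Q\eta$, $\Xi=\Sigma+\Sigma\Gamma\Sigma$, and $\Omega=\Lambda\Sigma\Xi^{-1/2}$. For fixed $\Lambda$, least squares in each row shows that the sum of the two squared norms has minimum
$$\|(\Lambda-D_0)(\Sigma^{-1}+\Gamma)^{-1/2}\|^2=\|\Omega-(\kappa/J)\Xi^{-1/2}\|^2 .$$
Also, $\log|\det\Lambda|=\log|\det\Omega|+\frac12\log\det\Xi-\log\det\Sigma$.

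The Frobenius distance between two matrices is at least the distance between their ordered singular values [14]. We may therefore take $\Omega$ positive and diagonal in an eigenbasis of $\Xi$. An eigenvalue $x$ of $\Xi$ then contributes
$$\chi(x)=\min_{b>0}\Big\{\frac J{2x}\Big(b-\frac\kappa J\Big)^2-\log b\Big\}.$$
The minimizer is $b=(\kappa+\sqrt{\kappa^2+4Jx})/(2J)$. Hence $\chi'(x)=-1/(2Jb^2)=-F'(x)$ and $\chi(1)=1/(2J)$. The identity $1/(2J)+J/2-1=\kappa^2/(2J)$ completes the proof of (a).

(b) For $b>0$,
$$\int_0^\infty\frac{v^2\,dv}{(1+v^2)^2(v^2+b^2)}=\frac\pi{4(1+b)^2}.$$
Take $b^2=1+4Jx/\kappa^2$ and substitute $z=\kappa^2(1+v^2)/(4J)$. This gives $F'(x)=\int(x+z)^{-1}\mu(dz)$ for a finite positive measure $\mu$ on $(0,\infty)$. Consequently,
$$\operatorname{tr}F(\Xi)=\int\log\frac{\det(\Xi+zI)}{(1+z)^n}\,\mu(dz).$$

Fiedler's inequality [15] states that, for two positive semidefinite matrices, the determinant of the sum is at most the product of the sums of their oppositely ordered eigenvalues. With $P_z=\Sigma^{-1}+z\Sigma^{-2}$, it yields
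$$\det(\Xi+zI)=(\det\Sigma)^2\det(\Gamma+P_z)\le\prod_j\big(1+r_j+(1+r_j)^2\gamma_j+z\big). \tag{13}$$
Integration proves the first inequality in (b). The second follows from (11).

(c) By (b), (10), and (11), the $\gamma_j$ stay bounded and $\sum_{j>d}\gamma_j\to0$. The functions $g$ and $F$ are Lipschitz on the relevant ranges. Since the $\ell_1$ distance between ordered eigenvalues is at most the trace distance [14], $\Psi$ is Lipschitz in trace norm, uniformly in $n$. We may thus truncate $\Gamma$ to rank at most $d$.

Now $\Gamma$ and $\Sigma-I$ are supported on a space of dimension $2d$, whose complement contributes nothing to $\Psi$. Identify this space with $\mathbb R^{2d}$, taking the $n_j$ as the first coordinate vectors, and pass to a limit $\Gamma_\infty$.

Since $\Psi(\Gamma_\infty)=\Phi^*$, equality holds in (13) for some $z$. Hence $\Gamma_\infty$ maximizes $\det(O\Gamma_\infty O^T+P_z)$ over orthogonal $O$. Differentiating at $O=I$ shows that $\Gamma_\infty$ commutes with $(\Gamma_\infty+P_z)^{-1}$, and therefore with $P_z$ and $\Sigma$.

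The values $r_1,\dots,r_d$ are distinct and positive, so each $n_j$ is an eigenvector of $\Gamma_\infty$, with some eigenvalue $t_j$. Then $\Psi(\Gamma_\infty)$ is $\sum_{j\le d}\Psi_{r_j}(t_j)$ plus the values of $\Psi_0$ at the other eigenvalues. Each $t_j$ must be a minimizer, and the other eigenvalues must vanish. ■

### III. Proof of Theorem 2

**(Step 1) Rows close to coordinate vectors.** Let $S$ be an index set with $\sum_{i\in S}\nu_i\to0$. The $n_j$ are then within $o(1)$ of orthonormal vectors supported on $S^c$. We keep the same names for these vectors and use them to define $\Sigma$ on $\mathbb R^{S^c}$. Their entries tend to zero uniformly, so $|S^c|\to\infty$.

Partition $W$ according to $S$ and $S^c$:
$$W=I+\mathcal E=\begin{pmatrix}R&T\\Q&D\end{pmatrix}.$$
Suppose that the rows $\mathcal E_i$ satisfy
$$\max_{i\notin S}|\mathcal E_i|\to0,\qquad\sum_{i\notin S}|\mathcal E_i|^2=O(1),\qquad\sum_{i\notin S}\mathcal E_{ii}^2\to0. \tag{14}$$
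For $i\notin S$, we have $w_i\cdot\boldsymbol y=w_{ii}(s_i+\xi_i)$, where $\xi_i$ is a linear form independent of $s_i$ and
$$w_{ii}^2\operatorname{Var}\xi_i=|\mathcal E_i|^2-\mathcal E_{ii}^2+E\big(w_i\cdot(\boldsymbol y-\boldsymbol s)\big)^2 .$$
These variances tend to zero uniformly and have a bounded sum. The last terms sum to $\operatorname{tr}D(\Sigma-I)D^T+o(1)$. Lemma 2(b) and $\log w_{ii}=\mathcal E_{ii}+O(\mathcal E_{ii}^2)$ now give
$$\sum_{i\notin S}\big[h(w_i\cdot\boldsymbol y)-h_0\big]=G(Q,D)+o(1). \tag{15}$$

**(Step 2) Upper bound.** Let $t_j$ minimize $\Psi_{r_j}$. Let $(Q_j,D_j)$ attain the minimum in the scalar case of Lemma 5(a), with $\eta=\sqrt{t_j}$ and $\Sigma=1+r_j$. Take $S=\{1,\dots,M\}$ and $R=I$, and with coordinate vectors $e_j$ put
$$T=\sum_j\sqrt{t_j}\,e_jn_j^T,\qquad Q=\sum_jQ_jn_je_j^T,\qquad D=I+\sum_j(D_j-1)n_jn_j^T.$$
Condition (14) holds, and $\det W=\prod_j(D_j-Q_j\sqrt{t_j})$. By the central limit theorem and Lemma 2(a), $h(w_j\cdot\boldsymbol s)\to h_0+g(t_j)$ for $j\le d$. Since $G$ splits into scalar terms, (15) gives $\Phi(W)\to\Phi^*$.

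If all $t_j=0$, rescale the rows to have $w_{ii}=1$. Then $u_i=s_i$ for $i\le M$, and $u_i=s_i+\xi_i$ for $i>M$. By Lemma 2(b), the same limit is obtained with $-E\log p(u_i)$ in place of $h(u_i)$. This is the fact used in Corollary 2.

**(Step 3) Reduction to a bounded perturbation of the identity.** Normalize the rows of $W$ to unit length, and let $\sigma_i$ be its singular values. Since $\sum_i\sigma_i^2=N$, Lemma 3(c) gives
$$\Phi(W)\ge a_1\sum_i\big(1-\|w_i\|_\infty^2\big)+\frac12\sum_i\big(\sigma_i^2-1-\log\sigma_i^2\big). \tag{16}$$
By Lemma 2(a), $\Phi$ is continuous, so (16) shows that its minimum is attained.

Now take any sequence with $\Phi(W)=O(1)$. After an arbitrarily small perturbation, we may assume that all square submatrices of $W$ are nonsingular. This affects neither the limiting values of $\Phi$ nor assertion (i). We will deduce (ii) from (i) for the original sequence.

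By (16), the singular values are bounded above and away from zero. Moreover, $\|W-\Pi\|=O(1)$ for a matrix $\Pi$ with exactly one nonzero entry, equal to $\pm1$, in each row. Every zero column of $\Pi$ contributes at least $\sigma_{\min}^2$ to $\|W-\Pi\|^2$, so there are only $O(1)$ such columns. Changing that many rows makes $\Pi$ a signed permutation matrix.

After permuting the rows of $W$ and changing their signs, we therefore have $W=I+\mathcal E$ with $\|\mathcal E\|=O(1)$. Let $L$ be the set of the $M$ rows that receive the label.

**(Step 4) Lower bound.** Let $S$ consist of $L$ and all indices $i$ for which row $i$ or column $i$ of $\mathcal E$ has length greater than $q^{1/4}$. Then $|S\setminus L|=O(q^{-1/2})$. Since $\nu_i\le q$, we have $\sum_{i\in S}\nu_i\to0$. For unit rows, $\mathcal E_{ii}=-|\mathcal E_i|^2/2$, so (14) holds. All entries of $T$ are at most $q^{1/4}$ in absolute value.

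Let $\boldsymbol z$ be an independent standard normal vector, and put $\tilde{\boldsymbol u}=R\boldsymbol s_S+T\boldsymbol z$. We claim that
$$\sum_{i\in S}\big|h(w_i\cdot\boldsymbol s)-h(\tilde u_i)\big|\to0. \tag{17}$$
Fix a small $\delta$. For rows with $|\mathcal E_i|\le\delta$, Lemma 2(b) gives the same expansion for both entropies. Their total contribution is at most $\|\mathcal E\|^2$ times a quantity that vanishes with $\delta$.

There are $O(\delta^{-2})$ other rows. For each of them, Lindeberg's theorem shows that the two variables have the same subsequential limits in law. Their entropy difference tends to zero by Lemma 2(a). Letting $\delta\to0$ proves (17).

Put $\eta=R^{-1}T$ and $\Gamma=\eta^T\eta$. Since $\tilde{\boldsymbol u}=R(\boldsymbol s_S+\eta\boldsymbol z)$, Lemma 4 gives
$$\Theta\triangleq\sum_{i\in S}[h(\tilde u_i)-h_0]-\log|\det R|-\operatorname{tr}g(\Gamma)\ \ge\ \sum_{i\in S}h(\tilde u_i)-h(\tilde{\boldsymbol u})\ \ge0. \tag{18}$$
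We also have $\det W=\det R\,\det(D-Q\eta)$ and $h(w_i\cdot\boldsymbol y)=h(w_i\cdot\boldsymbol s)+I(f_i;\boldsymbol c)$. Combining these identities with (15), (17), and Lemma 5(a), we obtain
$$\Phi(W)\ge\Psi(\Gamma)+\Theta+\sum_{i\in S\setminus L}I(f_i;\boldsymbol c)-o(1). \tag{19}$$
Together with Lemma 5(b) and Step 2, this proves $\min\Phi\to\Phi^*$.

**(Step 5) The optimal rows.** Suppose that $\Phi(W)\to\Phi^*$. By (19), $\Psi(\Gamma)\to\Phi^*$, while $\Theta$ and the sum of informations tend to zero. Pass to the subsequence given by Lemma 5(c), and put $\theta_j=t_j/(1+t_j)$. In this step, $j$ ranges only over the indices with $t_j>0$. These $\theta_j$ are distinct by Theorem 1.

First we show that the rows of $U=(R\ \ T)$ are almost orthogonal. Let $\boldsymbol u^*$ have independent entries with the same marginals as $\tilde{\boldsymbol u}$. By (18) and Pinsker's inequality, the total variation distance between these two vectors tends to zero. For any unit vector $a$, both $a\cdot\tilde{\boldsymbol u}$ and $a\cdot\boldsymbol u^*$ are linear forms of bounded variance, and the latter has variance one. Uniform integrability therefore gives
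$$UU^T-I\to0\quad\text{in operator norm}. \tag{20}$$

Since $T^T(UU^T)^{-1}T=\Gamma(I+\Gamma)^{-1}$, it follows that $\|T^TT-\sum_j\theta_jn_jn_j^T\|_1\to0$. Hence there are orthonormal vectors $\zeta_j\in\mathbb R^S$ with
$$\Big\|T-\sum_j\sqrt{\theta_j}\,\zeta_jn_j^T\Big\|\to0. \tag{21}$$

Next we show that each $\zeta_j$ is concentrated on one row. Hadamard's inequality gives $(\det R)^2\det(I+\Gamma)=\det UU^T\le1$. Using Lemma 3(b), (18), and (12), we get
$$\sum_{i\in S}H(|T_i|^2)\le\sum_{i\in S}[h(\tilde u_i)-h_0]\le\sum_jH(\theta_j)+o(1). \tag{22}$$
On the simplex $\{\pi_j\ge0,\ \sum_j\pi_j\le1\}$, consider
$$\phi(\pi)=H\Big(\sum_j\pi_j\theta_j\Big)-\sum_j\pi_jH(\theta_j).$$
This function is continuous, concave, and nonnegative. By strict concavity of $H$, it vanishes exactly at the vertices. Compactness away from the vertices, and concavity along rays from each vertex, show that it is at least a positive constant times the distance to the nearest vertex.

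Put $\pi^{(i)}=(\zeta_{j,i}^2)_j$. Since $H$ is Lipschitz, (21) and (22) imply $\sum_i\phi(\pi^{(i)})\to0$. Also, $\sum_i\pi^{(i)}_j=1$ for each $j$. Thus there are distinct rows $i_j$ with $T_{i_j}=\pm\sqrt{\theta_j}\,n_j+o(1)$.

These rows alone contribute at least $\sum_jH(\theta_j)-o(1)$ to the middle sum in (22), and every term of that sum is nonnegative. Therefore $h(\tilde u_{i_j})-h_0\to H(\theta_j)$, and the other terms sum to $o(1)$. By Lemma 3(b), for some indices $k_j\in S$,
$$w_{i_j}=\pm\sqrt{1-\theta_j}\,e_{k_j}\pm\sqrt{\theta_j}\,n_j+o(1). \tag{23}$$
By (17) and Lemma 3(c), the other rows of $S$ have total squared distance $o(1)$ from signed coordinate vectors. All the coordinates that occur, including the $k_j$, are distinct by (20).

Finally, by (23), every limit in law of $(f_{i_j},\boldsymbol c)$ has positive mutual information. Mutual information is lower semicontinuous, and the last sum in (19) tends to zero, so $i_j\in L$ for large $N$. The class shifts in the coordinates of $S$ have total mean square at most $r_1\sum_{i\in S}\nu_i\to0$. Rescaling the rows of $L$ and fixing the signs along a subsequence proves (8).

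**(Step 6) Error and information.** Let $K=\{k_1,\dots,k_M\}$. By (8) and (A2), the coefficient matrix of $\boldsymbol s_K$ in $\boldsymbol f_a$ is within $o(1)$ of a diagonal sign matrix in Frobenius norm. Multiplying by its inverse turns $\boldsymbol f_a$ into $\boldsymbol s_K+\boldsymbol\xi$, where $(\boldsymbol\xi,\boldsymbol c)$ is independent of $\boldsymbol s_K$.

By (8), the central limit theorem, and uniform integrability, we can couple $\boldsymbol\xi$, conditionally on $\boldsymbol c$, with
$$\boldsymbol\xi^*=(\epsilon_1\sqrt{t_1}X_1,\dots,\epsilon_d\sqrt{t_d}X_d,0,\dots,0)$$
so that $E|\boldsymbol\xi-\boldsymbol\xi^*|\to0$.

In every dimension, the total variation distance between $\boldsymbol s_K+a$ and $\boldsymbol s_K+a'$ is at most $\frac12\sqrt J\,|a-a'|$. This follows by integrating the directional derivative of the density and applying the Cauchy–Schwarz inequality. Hence the distance between $(\boldsymbol s_K+\boldsymbol\xi,\boldsymbol c)$ and $(\boldsymbol s_K+\boldsymbol\xi^*,\boldsymbol c)$ tends to zero.

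For a fixed finite set of classes, the Bayes error and the mutual information are uniformly continuous in total variation. The vector $\boldsymbol s_K+\boldsymbol\xi^*$ consists of $\boldsymbol Y$, up to signs, and entries independent of $(\boldsymbol Y,\boldsymbol c)$. This proves (ii). ■
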